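# PAP Ratchets: Stochastic Gradient Descent Can Climb on Differentiable Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive programs with piecewise analytic (PAP) primitives denote PAP functions, and automatic differentiation (AD) computes their gradients almost everywhere. Huot, Lew, Mansinghka and Staton asked whether stochastic gradient descent (SGD) converges on such programs. We show that in general it does not. For each centered noise law with a Schwartz density in dimension at least two, we construct a program denoting a Lipschitz, everywhere differentiable function. AD is exact on this program, and its gradient flow always converges to the global minimizer. Yet SGD sends the loss to $+\infty$ almost surely, from every initial point and for every non-increasing, non-summable schedule of eventually small steps. For symmetric noise and polynomially decaying steps, the construction makes SGD approximately follow any prescribed compactly supported Lipschitz vector field. Under the same assumptions, in dimension at least four, it yields bounded runs with no Clarke-critical limit point, with positive probability. In that setting, evaluating gradients at Gaussian-perturbed points rules out such runs on all Lipschitz programs exactly when the limiting ratio of the decreasing perturbation radius to the step size is infinite.

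## I. Introduction

This paper constructs recursive programs on which SGD fails although AD is exact, and determines how much additional randomness prevents the failure. Our setting is that of Huot et al. [1]. Their $\omega$PAP semantics shows that first-order programs denote functions that are *piecewise analytic under analytic partition* [2], even when they use recursion and higher-order functions internally.

### A. From Correct Gradients to Convergence

Huot et al. give programs that defeat gradient descent for one learning rate, or for one initial point. They then prove that randomizing both restores convergence, provided the objective is bounded below and has a Lipschitz gradient. They ask for a convergence result for *stochastic* gradient descent on PAP programs [1, Section V].

The available theorems need more than the PAP property, such as a Whitney stratification [3] or a conservative field [4], [5]. A loop can create infinitely many pieces in a bounded region, so neither is automatic.

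There was reason to hope that these hypotheses could be dropped. The known Lipschitz counterexamples [6], [7] are built around particular deterministic trajectories. Noise with a density destroys such trajectories, and it also keeps the iterates off the null set where AD is wrong.

We show that the failure can survive noise, random initialization and a random learning rate. In our examples the noise is what drives it.

### B. A Ratchet That Reads the Learning Rate

The construction combines two effects.

First, a small periodic ripple in the objective produces a net drift when its wavelength is comparable to the step size $\gamma$. The ripple has mean slope zero, but the discrete iteration does not sample it uniformly. Physicists call such a mechanism a *ratchet* [8]. A fixed ripple stops working as $\gamma\to0$.

Second, the iterates reveal the step size to the objective. In a valley of shape $|y|^{3/2}$, noise keeps the height $|y|^{3/2}$ at order $\gamma$. Our program uses a loop to select a ripple whose wavelength is proportional to this height. The ratchet therefore stays tuned under every admissible schedule. The ripples vanish to first order on the valley floor, so the objective remains differentiable.

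### C. Summary

- For each noise law in Definition II.2, one differentiable program makes the loss diverge almost surely, for all initial points and all non-increasing, non-summable schedules of eventually small steps (Theorem III.1).
- For symmetric noise and polynomially decaying steps, SGD can approximate any compactly supported Lipschitz flow (Theorem III.2). In dimension at least four, it can cycle forever away from the only Clarke-critical point, with positive probability (Theorem III.3).
- Under the usual step-size and boundedness assumptions, convergence does hold for continuously differentiable or weakly convex programs (Proposition IV.1). For general Lipschitz programs, there is a sharp threshold on the random perturbation needed to exclude the failure in Theorem III.3 (Theorem IV.2).

## II. Programs and Stochastic Gradient Descent

### A. Objectives

A *program* is a total term of type $\mathbf{real}^N\to\mathbf{real}$ in the deterministic language of [1]. Its denotation $f$ is PAP, and AD returns $\nabla f$ almost everywhere [1, Section III], [2]. Our examples use real constants, arithmetic, comparisons, square roots, sine and recursion.

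For locally Lipschitz $f$, the *Clarke subdifferential* $\partial f(z)$ is the convex hull of the limits of gradients at points tending to $z$. The point $z$ is *Clarke-critical* if $0\in\partial f(z)$.

**Definition II.1 (benign objective).** A program with denotation $f$ is *benign* if:

1. $f$ is Lipschitz, everywhere differentiable and coercive;
2. AD returns $\nabla f$ at every input;
3. the origin is the global minimizer and the only zero of $\nabla f$, and every solution of $\dot z=-\nabla f(z)$ converges to it.

### B. The Algorithm

**Definition II.2 (noise law).** A *noise law* is the law of a centered random vector $\xi\in\mathbb R^N$ with a Schwartz density. That is, the density is smooth, and it and all its derivatives decay faster than any power. The law is *symmetric* if $\xi$ and $-\xi$ have the same law.

Nondegenerate centered Gaussians are examples. So are bounded centered laws with smooth densities.

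**Definition II.3 (schedule).** A *schedule* is a non-increasing sequence $\gamma_k>0$ with $\sum_k\gamma_k=\infty$. It *decays polynomially* if $\sum_k\gamma_k^p<\infty$ for some $p$. We write $t_{m,n}=\sum_{m\le k<n}\gamma_k$ and $t_n=t_{0,n}$.

We study the iteration

$$z_{k+1}=z_k-\gamma_k\big(\nabla^{\mathrm{AD}}f(z_k+\sigma_k\zeta_k)-\xi_k\big).\tag{1}$$

The $\xi_k$ follow the noise law, the $\zeta_k$ are standard Gaussian, and all are independent. We call the deterministic sequence $\sigma_k\ge0$ the *jitter*.

**Ordinary SGD is the case $\sigma_k=0$.** It is AD applied to the random loss $f(z)-\langle\xi,z\rangle$.

We write $\mathcal F_k$ for the history up to $z_k$, and $\mathbb E_k$ for expectation given $\mathcal F_k$.

## III. Failure of Stochastic Gradient Descent

Throughout this section, fix $N=d+1\ge2$, a noise law on $\mathbb R^N$, and $\kappa\in[0,\infty)$. We assume $\sigma_k/\gamma_k\to\kappa$, which includes ordinary SGD. We write $z=(x,y)\in\mathbb R^d\times\mathbb R$.

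The objectives below depend on the noise law and on $\kappa$. They do not depend on the schedule or the initial point.

### A. Divergence, Prescribed Dynamics and Cycles

**Theorem III.1 (SGD can climb).** *There are a benign objective $f$ and constants $\gamma_*,c>0$ with the following property. For every schedule with $\lim_k\gamma_k<\gamma_*$ and every initial point, almost surely*

$$\liminf_{n\to\infty}\frac{f(z_n)}{t_n}\ge c.$$

Small constant learning rates are included. By conditioning, the conclusion also holds when the initial point and such a schedule are drawn at random, independently of the noise.

**Theorem III.2 (prescribed dynamics).** *Suppose the noise is symmetric. Let $V$ be a compactly supported Lipschitz vector field on $\mathbb R^d$ with flow $\varphi$, and let $T,\delta>0$. There are a benign objective and $c>0$ with the following property. For every polynomially decaying schedule and every initial point, almost surely $y_k\to0$ and, for all large $m$,*

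$$|x_n-\varphi_{c\,t_{m,n}}(x_m)|\le\delta\qquad\text{whenever }n\ge m\text{ and }c\,t_{m,n}\le T.\tag{2}$$

Convergence theorems for nonsmooth SGD usually assume bounded iterates and conclude that all limit points are Clarke-critical. Even the existence of one such limit point can fail.

**Theorem III.3 (bounded runs without critical limit points).** *Suppose the noise is symmetric and $N\ge4$. There is a benign objective whose only Clarke-critical point is the origin, with the following property. For every polynomially decaying schedule and every initial point, the iterates are almost surely bounded. With positive probability, $\liminf_k|z_k|\ge1$ and $f(z_k)$ does not converge.*

### B. The Programs

Define

$$g(x)=\sqrt{1+|x|^2},\qquad W(y)=\begin{cases}|y|^{3/2}&|y|\le1,\\(3|y|-1)/2&|y|>1,\end{cases}\qquad\chi(s)=\max\{0,4s(1-s)\}^2.$$

The construction has four kinds of parameters:

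- *Profiles* $b_1,\dots,b_d$ and *lengths* $\lambda_i>0$. Each $b_i$ is a real $2\pi$-periodic trigonometric polynomial of mean zero. We let $B_i$ satisfy $B_i'=-b_i$.
- *Amplitudes* $A_i:\mathbb R^d\to\mathbb R$. Each is a constant or a finite linear combination of tensor-product quadratic B-splines.
- A ratio $\theta\in(1,2]$.
- A strength $\varepsilon>0$.

Put $\chi_\ell(v)=\chi\big((\theta^\ell v-1)/(\theta-1)\big)$. These functions are nonzero on the disjoint *shells* $\theta^{-\ell}<v<\theta^{1-\ell}$. Set

$$S_i(u,v)=\sum_{\ell\ge0}\chi_\ell(v)\,\lambda_i\theta^{-\ell}B_i(\theta^\ell u/\lambda_i),$$

$$f(x,y)=W(y)+\varepsilon^4g(x)+\varepsilon\sum_{i=1}^dA_i(x)\,S_i(x_i,W(y)).\tag{3}$$

One loop computes each $S_i$:

```python
def S(u, v):
    if v == 0 or v >= theta:
        return 0
    p = 1
    while p * v < 1:
        p = p * theta
    s = (p * v - 1) / (theta - 1)
    return (4*s*(1 - s))**2 * (lam / p) * B(p * u / lam)
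```

**Lemma III.4.** *For small $\varepsilon$, formula (3) defines a benign objective.*

*Proof.* On $v>0$, each $S_i$ is $C^1$ with bounded gradient, and $|S_i|\le C\min(v,1)$. Hence $f$ is $C^1$ on $y\ne0$, with

$$\partial_yf=W'(y)\,(1+O(\varepsilon)),\tag{4}$$

$$\partial_if=\varepsilon^4\partial_ig(x)-\varepsilon A_i(x)\sum_{\ell\ge0}\chi_\ell(W(y))\,b_i(\theta^\ell x_i/\lambda_i)+O\big(\varepsilon\min(W(y),1)\big).\tag{5}$$

Since $f-\varepsilon^4g=O(|y|^{3/2})$, the function is also differentiable on $y=0$, with gradient $(\varepsilon^4\nabla g,0)$. Its gradient is bounded, and (4) gives $f\ge\varepsilon^4g+W/2$. This proves the first condition and identifies the minimizer.

Implement $W$ with a separate branch returning $0$ at $y=0$. Every branch used for $W$, the $A_i$ and the $S_i(x_i,W(y))$ then has the correct first derivatives, including on the branch boundaries. So AD is exact.

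By (4), a gradient trajectory reaches $y=0$ in finite time and remains there. From then on it solves $\dot x=-\varepsilon^4\nabla g(x)$, and so it tends to the origin. ∎

### C. The Effective Drift

Put

$$\alpha_m=\sup_{k\ge m}\big(\gamma_k^{1/6}+|\sigma_k/\gamma_k-\kappa|\big).$$

Let $j_i=3$ if the $i$-th coordinate of $\xi$ has a symmetric law, and $j_i=2$ otherwise. All three theorems follow from one estimate.

**Proposition III.5 (tracking).** *There are profiles, lengths and constants $\mu_i\neq0$, depending only on the noise law and $\kappa$, with the following property. For any amplitudes and any $\eta>0$, one can choose $\theta,\varepsilon$ and $\alpha_*,C_*>0$ so that $f$ is benign and, whenever $\alpha_0\le\alpha_*$,*

$$\Big|x_{n,i}-x_{m,i}-\varepsilon^{j_i}\mu_i\sum_{k=m}^{n-1}\gamma_kA_i(x_k)^{j_i}\Big|\le\eta\,\varepsilon^{j_i}t_{m,n}+C_*\mathcal E_{m,n}\tag{6}$$

*for all $i$ and $m\le n$. The random errors $\mathcal E_{m,n}\ge0$ satisfy the following.*

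*(a) Almost surely, $\limsup_n\mathcal E_{0,n}/t_n\le\alpha_0$.*

*(b) If the schedule decays polynomially, then almost surely $y_k\to0$ and*

$$Z_m:=\sup_{m\le m'\le n}\frac{\mathcal E_{m',n}}{1+t_{m',n}}\longrightarrow0.$$

*Moreover, for each $s>0$ there is $s'>0$ such that, for all large $m$, we have $\mathbb P(Z_m<s\mid\mathcal F_m)\ge\frac12$ on the event $|y_m|<s'$.*

*(c) If in addition the amplitudes have compact support, the iterates are almost surely bounded.*

Appendices A–C contain the proof. Since $\alpha_m\to(\lim_k\gamma_k)^{1/6}$, we can make $\alpha_0$ as small as needed below by discarding finitely many steps and conditioning on the new initial point.

*Proof of Theorem III.1.* Take $A_1=1$, the other amplitudes zero, and $\eta=|\mu_1|/3$. If $\gamma_*$ is small enough, we may assume $C_*\alpha_0\le\varepsilon^{j_1}|\mu_1|/3$. Then (6) and (a) give

$$\liminf_n|x_{n,1}|/t_n\ge\varepsilon^{j_1}|\mu_1|/3.$$

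Finally, $f(x,y)\ge\varepsilon^4|x|$. ∎

*Proof of Theorem III.2.* Here every $j_i$ equals $3$. Approximate the continuous function $(V_i/\mu_i)^{1/3}$ by a spline $A_i$, using its values on a fine grid as B-spline coefficients. Omit every B-spline whose support meets $\{V_i=0\}$. By uniform continuity, a fine enough grid gives

$$|\mu_iA_i^3-V_i|\le\eta,\qquad A_i=0\text{ wherever }V_i=0.\tag{7}$$

Put $c=\varepsilon^3$. When $c\,t_{m,n}\le T$, estimate (6) gives

$$\Big|x_n-x_m-\sum_{k=m}^{n-1}c\gamma_kV(x_k)\Big|\le\sqrt d\,\big(2\eta T+C_*(1+T/c)Z_m\big).$$

The flow of $V$, sampled at the times $c\,t_{m,n}$, satisfies the same relation with error $O(\gamma_m)$. Choose $\eta$ so that $2\sqrt d\,\eta Te^{T\operatorname{Lip}(V)}\le\delta/2$. The discrete Gronwall inequality then gives (2) whenever $Z_m$ and $\gamma_m$ are below a fixed threshold. Now apply (b). ∎

*Proof of Theorem III.3.* We construct an attracting cycle along which some ripple is always switched off.

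*The vector field.* Consider the closed edge path on the cube $[2,3]^d$ that raises the coordinates $1,\dots,d$ in order and then lowers them in the same order. Round each corner inside its two-dimensional face. This gives a smooth embedded closed curve $\Gamma(\tau)$. No coordinate of $\Gamma$ is constant. Since $d\ge3$, at every $\tau$ some $\Gamma_i'(\tau)$ vanishes.

Near the curve, let $\tau(x)$ be the parameter of the nearest point, and put $e=x-\Gamma(\tau(x))$. Define

$$V_i(x)=\Gamma_i'(\tau)-\Gamma_i'(\tau)^2e_i.$$

Multiply by a cutoff that equals $1$ near the curve and is supported in a tubular neighborhood inside $(1,4)^d$. At every point, some component of $V$ is zero.

*The curve attracts.* Let $K_a$ be the closed tube of radius $a$ around the curve. For small $a$, the parameter $\tau$ increases at a speed bounded below along orbits in $K_{2a}$. Since $e\perp\Gamma'(\tau)$,

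$$\frac{d}{dt}\frac{|e|^2}2=\langle e,V\rangle=-\sum_i\Gamma_i'(\tau)^2e_i^2\le0.$$

Suppose $|e|$ is constant along an orbit. Then $e_i=0$ whenever $\Gamma_i'(\tau)\ne0$, and $\dot e_i=0$ whenever $\Gamma_i'(\tau)=0$. So $e_i^2$ is constant and vanishes at some time, which forces $e=0$. By LaSalle's principle and compactness, $K_a$ is uniformly attracted to the curve.

Shrink $a$ so that the oscillation of $g$ on the curve exceeds $6a$. Choose $T$ so that, by time $T/2$, every orbit from $K_a$ has made a full turn and entered $K_{a/2}$. Take the objective from the preceding proof, with $\delta=a/2$.

*Critical points.* By (4), a Clarke-critical point has $y=0$. If $A_i(x)=0$, then (5) shows that every element of $\partial f(x,0)$ has $i$-th coordinate $\varepsilon^4x_i/g(x)$. Inside $(1,4)^d$, some $A_i$ vanishes by (7), and $x_i\ne0$. Outside this cube, all the $A_i$ vanish. So the origin is the only Clarke-critical point.

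*Trapping.* Boundedness is (c). For $m\ge1$ the law of $z_m$ need not have full support, because the noise may be bounded. We therefore check that, for arbitrarily large $m$, the event $\{x_m\in K_a,\ |y_m|<s'\}$ has positive probability.

A centered law with a density has the origin in the interior of the convex hull of its support. Hence there are $c_0>0$ and finitely many small balls of positive probability such that, for each unit vector $u\in\mathbb R^N$, one of them lies in $\{\langle\xi,u\rangle\ge c_0\}$. These balls do not depend on $\varepsilon$. By (4) and (5), after decreasing $\varepsilon$, we have $|\nabla_xf|\le c_0/4$ everywhere and $|\nabla f|\le c_0/2$ on some strip $|y|\le y_*$.

We steer the run using these balls and $|\zeta_k|\le1$, so each step has positive probability. Fix a point $\bar x$ on the curve and wait until the steps are small.

1. Take $u=(\bar x-x_k,0)/|\bar x-x_k|$. Each step reduces $|x_k-\bar x|$ by at least $c_0\gamma_k/4$, until this distance is $O(\gamma_k)$. Since $\sum\gamma_k=\infty$, we reach any prescribed neighborhood of $\bar x$.
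2. To reduce $|y|$ without leaving that neighborhood, note that some convex combination of points in the support of $\xi$ is zero. Repeat small neighborhoods of these points in blocks of fixed length, with approximately the corresponding frequencies, and adjust the frequencies by $O(\varepsilon)$ to offset $\nabla_xf$ and pull $x_k$ towards $\bar x$. The adjustment is possible, with mean transverse noise arbitrarily close to zero, because the origin is an interior point of the convex hull. By (4), $|y_k|$ then decreases until it is as small as we wish.
3. Once $z_k$ is within $\min(a,s',y_*)/2$ of $(\bar x,0)$, point $u$ towards $(\bar x,0)$. This keeps the run within $\min(a,s',y_*)$ of that point for any finite number of steps.

By (b), with positive probability we have $x_m\in K_a$ and (2) holds from this $m$ onward. On that event, the iterates stay in $K_{2a}$ and return to $K_a$ at the end of each window with $c\,t_{m,n}\in[T/2,T]$. In each window they pass within $3a$ of every point of the curve. Thus $g(x_k)$ does not converge. Since $y_k\to0$, neither does $f(z_k)$. ∎

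## IV. Recovering Convergence

### A. Regular Objectives

The gradients in our examples are discontinuous on $y=0$. Under the usual step-size conditions, this is necessary for Theorem III.3.

Call a locally Lipschitz function *regular* if $f(z')\ge f(z)+\langle v,z'-z\rangle+o(|z'-z|)$ for all $z$ and all $v\in\partial f(z)$. Continuously differentiable functions and weakly convex functions are regular.

**Proposition IV.1.** *Let a program denote a regular function. Run ordinary SGD with $\sum_k\gamma_k^2<\infty$, and suppose the iterates are almost surely bounded. Then almost surely $f(z_k)$ converges and every limit point is Clarke-critical.*

*Proof.* For $k\ge1$ the iterate $z_k$ has a density, so AD almost surely returns a gradient. Davis et al. [3, Section 5] prove the conclusion for regular functions whose noncritical values are dense. It therefore suffices to show that $f$ has countably many critical values.

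Intersect the analytic pieces of $f$ with compact boxes contained in their domains of analyticity. This covers $\mathbb R^N$ by countably many sets on which $f$ is globally subanalytic. Each set is a finite union of cells on which $f$ is $C^1$ and has finitely many critical values [14]. By regularity, a Clarke-critical point is critical for the restriction of $f$ to any such cell containing it. ∎

### B. A Threshold for Jitter

Sufficiency in the next theorem is the classical randomized smoothing argument [11]–[13]. Necessity is the new part.

**Theorem IV.2.** *Fix $N\ge4$, a symmetric noise law and a polynomially decaying schedule. Suppose $\sigma_k$ is non-increasing, $\sigma_k\to0$, and $\sigma_k/\gamma_k\to\kappa\in[0,\infty]$. The following are equivalent:*

1. *For every program denoting a Lipschitz function on $\mathbb R^N$ and every initial point, almost every bounded run of (1) has a Clarke-critical limit point.*
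2. $\kappa=\infty$.

*Proof.* If $\kappa<\infty$, Theorem III.3 refutes the first statement.

Suppose $\kappa=\infty$, and put $f_\sigma(z)=\mathbb Ef(z+\sigma\zeta)$. Then $\nabla f_\sigma$ is $C/\sigma$-Lipschitz and $|f_\sigma-f_{\sigma'}|\le C|\sigma-\sigma'|$. Since AD is correct almost everywhere, the conditional mean of the AD output is $D_k=\nabla f_{\sigma_k}(z_k)$. Taylor's inequality gives

$$f_{\sigma_{k+1}}(z_{k+1})-f_{\sigma_k}(z_k)\le-\gamma_k|D_k|^2+C\frac{\gamma_k^2}{\sigma_k}+C(\sigma_k-\sigma_{k+1})+\gamma_kX_k,$$

where the $X_k$ are martingale differences with bounded variances.

Since $\sum_k\gamma_k/t_{k+1}^2<\infty$, martingale convergence and Kronecker's lemma give $t_n^{-1}\sum_{k<n}\gamma_kX_k\to0$ almost surely. On a bounded run it follows that

$$t_n^{-1}\sum_{k<n}\gamma_k|D_k|^2\to0.$$

Along a subsequence, $D_k\to0$ and $z_k\to\bar z$. Each $D_k$ averages bounded gradients under a measure that concentrates at $\bar z$. Convexity and upper semicontinuity of $\partial f$ give $0\in\partial f(\bar z)$. ∎

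## V. Related Work and Discussion

**Summary.** The PAP property guarantees that AD is almost everywhere correct. It does not guarantee that SGD descends, even when AD is exact and the gradient flow converges globally. For bounded runs, regularity of the objective restores convergence, and jitter much larger than the step size restores a critical limit point.

**Convergence of nonsmooth SGD.** Davis et al. [3] treat Whitney stratifiable and regular functions. Bolte and Pauwels [4] treat AD through conservative fields, and Traoré [5] extends this approach to piecewise smooth functions beyond stratification. These results rest on a chain rule for a set-valued gradient. Our objectives violate it along the valley floor: by (5), $\partial f(x,0)$ contains a horizontal segment wherever a ripple is switched on.

**Earlier counterexamples.** The closest are those of Daniilidis and Drusvyatskiy [6] and Ríos-Zertuche [7]. They construct badly behaved deterministic subgradient sequences, with chosen initial points and step sizes. Those in [6] already avoid all critical points. The programs in [1] exploit wrong AD outputs at a tuned learning rate or initial point. Li [15] and Li and Hu [16] study attraction of stochastic subgradient methods to non-minimizing points. Li's example also uses dynamics at the scale of the step size, but it is semialgebraic, so the criticality theorem of [3] still applies to it. We know of no earlier example in which criticality fails under additive Gaussian noise for all polynomially decaying schedules at once.

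**Noise-induced drift.** Rectification of noise by an asymmetric periodic potential is well known in physics [8]. Kong and Tao [17] study gradient descent on objectives with a small-scale ripple. For smooth objectives, noise can move SGD along a manifold of minimizers [18], at a speed in the time $t_n$ that vanishes with the step size. Our drift does not vanish in that limit. Our proofs use the perturbed test function method [9], and (2) is modeled on asymptotic pseudotrajectories [10].

**Limitations.** The objective is chosen for the noise law, and the slope it makes SGD climb is very small relative to the noise. We make no claim about floating-point runs or about how often the effect occurs in applications. Zero or discrete noise, non-monotone schedules, momentum and adaptive methods are not covered.

## References

[1] M. Huot, A. K. Lew, V. K. Mansinghka, and S. Staton, "ωPAP spaces: Reasoning denotationally about higher-order, recursive probabilistic and differentiable programs," *LICS*, 2023. arXiv:2302.10636.

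[2] W. Lee, H. Yu, X. Rival, and H. Yang, "On correctness of automatic differentiation for non-differentiable functions," *NeurIPS*, 2020.

[3] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

[4] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, vol. 188, 2021.

[5] C. Traoré, "Piecewise smooth functions and conservative fields: Calculus for nonsmooth nonconvex optimization beyond stratification," arXiv:2607.13973, 2026.

[6] A. Daniilidis and D. Drusvyatskiy, "Pathological subgradient dynamics," *SIAM J. Optim.*, vol. 30, 2020.

[7] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," *Math. Oper. Res.*, vol. 47, 2022.

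[8] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[9] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[10] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1999.

[11] A. M. Gupal, "A method for the minimization of almost-differentiable functions," *Cybernetics*, vol. 13, 1977.

[12] Y. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets, "The minimization of semicontinuous functions: Mollifier subgradients," *SIAM J. Control Optim.*, vol. 33, 1995.

[13] T. Lin, Z. Zheng, and M. I. Jordan, "Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization," *NeurIPS*, 2022.

[14] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[15] J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," arXiv:2610.11298, 2026.

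[16] S. Li and J. Hu, "Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance," arXiv:2610.07777, 2026.

[17] L. Kong and M. Tao, "Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function," *NeurIPS*, 2020.

[18] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," *ICLR*, 2022.

## Appendix A. The Drift of a Single Ripple

In this appendix, $\xi$ is one coordinate of the noise, with variance $\nu_0$, and $\zeta$ is a scalar standard Gaussian. Put

$$\rho(\omega)=\mathbb Ee^{\mathrm i\omega\xi},\qquad r(\omega)=\frac{\rho(\omega)}{1-\rho(\omega)},\qquad J(\omega)=e^{-\kappa^2\omega^2/2}.$$

The function $\rho$ is Schwartz, $|\rho|<1$ away from zero, and $1-\rho(\omega)\sim\nu_0\omega^2/2$ at zero. Hence

$$|r(\omega)|\le C\omega^{-2}(1+|\omega|)^{-1}.\tag{8}$$

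We use two operators on trigonometric polynomials. The operator $\mathsf J$ multiplies $e^{\mathrm i\omega s}$ by $J(\omega)$. The operator $\mathsf R$ multiplies it by $r(\omega)$ when $\omega\neq0$, and kills constants. We write $\langle p\rangle$ for the constant term of $p$.

### A. A Third-Order Corrector

Fix a profile $b$. For $\omega>0$ let $b_\omega(s)=b(\omega s)$. Define recursively

$$p_1=\mathsf Jb_\omega,\qquad p_2=p_1H_1',\qquad p_3=p_1H_2'+\tfrac12\mathsf J(b_\omega^2)H_1'',\qquad H_l=\mathsf Rp_l.$$

Set

$$q_l(\omega)=\langle p_l\rangle,\qquad h_{a,\omega}=\sum_{l=1}^3a^l(H_l+p_l-q_l).$$

Note that $q_1=0$. The function $h_{a,\omega}(s)$ is a trigonometric polynomial of fixed degree in $\omega s$. Its coefficients are polynomial in $a$ and smooth in $\omega$.

**Lemma A.1.** *Let $|a|\le1$, let $(\zeta,e)$ be independent of $\xi$, and put $s'=s+ab_\omega(s+\kappa\zeta)+e+\xi$. With $h=h_{a,\omega}$,*

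$$\mathbb E[s'+h(s')]-s-h(s)=a^2q_2(\omega)+a^3q_3(\omega)+O\big((a^4+\mathbb E|e|)(1+\omega^{-3})\big).$$

*Moreover, $|q_2(\omega)|+|q_3(\omega)|\le C(1+\omega^{-2})$.*

*Proof.* Let $p$ be a trigonometric polynomial of bounded degree in $\omega s$. In the supremum norm, (8) gives

$$\|(\mathsf Rp)'\|\le C\omega^{-1}\|p\|,\qquad\|(\mathsf Rp)''\|+\|(\mathsf Rp)'''\|\le C\|p\|.$$

This yields the bounds on $q_2$ and $q_3$. It also bounds $H_1',H_2',H_3',H_2''$ and $H_1'''$ by $C(1+\omega^{-3})$.

Let $H=\sum_la^lH_l$. Since $\rho(r+1)=r$, we have $\mathbb Eh(s+\xi)=H(s)$. The left side of the lemma therefore equals

$$ap_1+\mathbb Ee+\mathbb EH\big(s+ab_\omega(s+\kappa\zeta)+e\big)-H(s)-\sum_{l=1}^3a^l(p_l-q_l).$$

By Taylor's formula, the difference of the two $H$ terms is $a^2p_2+a^3p_3$, up to the stated error. The $p_l$ cancel. ∎

### B. Every Noise Law Admits a Ratchet

**Lemma A.2.** *If $\xi$ is not symmetric, some profile has $q_2\not\equiv0$. If $\xi$ is symmetric, every profile has $q_2\equiv0$ and some profile has $q_3\not\equiv0$.*

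*Proof.* For $b=2\cos$ we have $q_2=-2\omega J(\omega)^2\operatorname{Im}r(\omega)$. This vanishes identically only if $\rho$ is real, that is, only if $\xi$ is symmetric.

Now suppose $\xi$ is symmetric. Then $r$ is real and even, so $\mathsf R$ is self-adjoint and $q_2=0$. Integration by parts gives

$$q_3=-\langle p_1(H_1')^2\rangle+\tfrac12\langle b_\omega^2\,\mathsf JH_1''\rangle.\tag{9}$$

Put $G(\omega)=\omega r(\omega)$. For $\omega_1,\omega_2>0$ and $\omega_3=-\omega_1-\omega_2$, write $G_l=G(\omega_l)$ and $J_l=J(\omega_l)$. Define

$$Q(\omega_1,\omega_2)=2J_1J_2J_3\,(G_1G_2+G_2G_3+G_3G_1)-\sum_{l=1}^3J_l^2\omega_lG_l.$$

Take positive integers $n_1,n_2$ with $n_2/n_1\notin\{\frac12,1,2\}$, and let

$$b(u)=2\cos n_1u+2\cos n_2u+2\cos(n_1+n_2)u.$$

The only frequency triples summing to zero are the permutations of $\pm(n_1,n_2,-n_1-n_2)$. Expanding (9) gives $q_3(\omega)=2Q(n_1\omega,n_2\omega)$. By continuity, it suffices to prove $Q\not\equiv0$.

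Suppose $Q\equiv0$. Let $\omega_2\to0$ with $\omega_1=\omega$ fixed. Since $\omega_2G(\omega_2)\to2/\nu_0$, we obtain

$$J(\omega)^2\Big(\frac2{\nu_0}G'(\omega)+G(\omega)^2+\omega G(\omega)\Big)=-\frac1{\nu_0}.$$

Thus $G'<0$ at every positive zero of $G$, so there is at most one such zero. Hence $r$ has a constant nonzero sign for large $\omega$.

On the other hand, $Q(\omega,\omega)=0$ says that

$$r(\omega)\Big(1-J(\omega)^4\big(r(\omega)-4r(2\omega)\big)\Big)=-2J(\omega)^6\,r(2\omega).$$

Since $r\to0$ at infinity, $r(\omega)$ and $r(2\omega)$ have opposite signs for large $\omega$. This is a contradiction. ∎

**Example A.1.** For standard Gaussian noise, $\kappa=0$ and $b(u)=-\cos u-\cos2u$, formula (9) simplifies to

$$q_3(\omega)=\frac{\omega^2}{8\cosh(\omega^2/2)}.$$

### C. Choice of Profiles and Lengths

Let $\nu$ be the variance of the $y$-coordinate of the noise. Let $\pi$ be the probability density on $\mathbb R$ proportional to $\exp(-2|w|^{3/2}/\nu)$.

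For coordinate $i$, choose $b_i$ by Lemma A.2 and write $q=q_{j_i}$. Define

$$\mu_i=\Big(\int_0^1\chi^{j_i}\Big)\int_{\mathbb R}q\Big(\frac1{\lambda_i|w|^{3/2}}\Big)\pi(w)\,dw.$$

Substitute $s=\lambda_i|w|^{3/2}$. The second integral becomes a positive multiple of the Laplace transform of $s^{-1/3}q(1/s)$, evaluated at $2/(\lambda_i\nu)$. This continuous function is not identically zero, and it is bounded by $Cs^{-1/3}(1+s^2)$. By injectivity of the Laplace transform, we can fix $\lambda_i$ so that $\mu_i\neq0$.

## Appendix B. The Transverse Coordinate

From now on, $C$ and $O(\cdot)$ may depend on the noise law, $\kappa$, the amplitudes and $\theta$. They do not depend on $\varepsilon$, the schedule or the initial point. Subscripts show further dependence. We assume that $\varepsilon$ is small, and that $\alpha_0\le1$ is small in terms of $\varepsilon$.

We use finitely many test functions $\Psi_\gamma(z)$, each satisfying $|\partial_\gamma\Psi_\gamma|\le C_\varepsilon\gamma^{-2/3}$. Write

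$$\Delta_k\Psi=\Psi_{\gamma_k}(z_{k+1})-\Psi_{\gamma_k}(z_k).$$

Let $M$ be the vector martingale whose increments are the quantities $\Delta_k\Psi-\mathbb E_k\Delta_k\Psi$. For all our test functions,

$$|M_{k+1}-M_k|\le C_\varepsilon\gamma_k^{2/3}(1+|\xi_k|).\tag{10}$$

Indeed, $|z_{k+1}-z_k|\le C\gamma_k(1+|\xi_k|)$, and each test function is $C_\varepsilon\gamma^{-1/3}$-Lipschitz. Define

$$\mathcal E_{m,n}=|y_m|+|y_m|^{1/2}+|y_n|^{1/2}+\alpha_m(1+t_{m,n})+|M_n-M_m|.$$

Because the schedule is monotone, the changes of $\gamma$ between steps $m$ and $n$ alter a test function by $O_\varepsilon(\gamma_m^{1/3})$ in total. Therefore

$$\Psi_{\gamma_n}(z_n)-\Psi_{\gamma_m}(z_m)=\sum_{k=m}^{n-1}\mathbb E_k\Delta_k\Psi+O_\varepsilon(\mathcal E_{m,n}).\tag{11}$$

### A. Confinement and the Error Terms

Let $P_k=\partial_yf(z_k+\sigma_k\zeta_k)$. Since $W'$ is $\frac12$-Hölder, (4) gives

$$\mathbb E_kP_k=\Theta_kW'(y_k)+O(\gamma_k^{1/2}),\qquad\Theta_k=1+O(\varepsilon),\qquad\mathbb E_kP_k^2\le C(|y_k|+\gamma_k).\tag{12}$$

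For $Y(y)=\sqrt{1+y^2}-1$, it follows that

$$\mathbb E_k\Delta_kY\le-c\gamma_k\min(1,|y_k|^{3/2})+C\gamma_k^{3/2}.\tag{13}$$

Summing gives

$$\sum_{k=m}^{n-1}\gamma_k\mathbf 1[|y_k|>1]=O(\mathcal E_{m,n}).\tag{14}$$

*Proof of Proposition III.5(a)–(c).* Fix $a\in(0,1]$, and suppose $\gamma_m$ is small in terms of $a$. Let $l$ be the last index in $[m,n]$ with $|y_l|\le a$, or $l=m$ if there is none. By (13),

$$Y(y_n)\le Y(y_l)+C\gamma_m-c_at_{l,n}+|M_n-M_l|,\qquad c_a>0.\tag{15}$$

(a) The series $\sum_k\gamma_k^{4/3}/t_{k+1}^2$ converges. By (10) and Kronecker's lemma, $M_n/t_n\to0$ almost surely. Taking $a=1$ in (15) gives $y_n/t_n\to0$. The claim follows from the definition of $\mathcal E_{0,n}$.

(b) Put

$$M_m^*=\sup_{m\le m'\le n}\frac{|M_n-M_{m'}|}{1+t_{m',n}}.$$

Divide the indices from $m$ onward into consecutive blocks with total step size in $[1,2]$. By the Burkholder and Jensen inequalities, the conditional $2p$-th moment of the oscillation of $M$ on a block is at most

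$$C_{\varepsilon,p}\Big(\sum\gamma_k^{4/3}\Big)^p\le C'_{\varepsilon,p}\sum\gamma_k^{1+p/3},$$

with both sums over the block. The variable $M_m^*$ is at most a constant times the largest block oscillation. So for large $p$,

$$\mathbb E_m(M_m^*)^{2p}\le C''_{\varepsilon,p}\sum_{k\ge m}\gamma_k^{1+p/3}\longrightarrow0.\tag{16}$$

Since $M_m^*$ is non-increasing, it tends to zero almost surely. When $M_m^*\le c_a/2$, inequality (15) gives

$$Y(y_n)\le\max\{Y(a),\,Y(y_m)-c_at_{m,n}/2\}+C\gamma_m+M_m^*.$$

Hence $y_n\to0$, and so $Z_m\to0$. The same inequality shows that $Z_m$ is small whenever $|y_m|$, $\alpha_m$ and $M_m^*$ are small. Together with (16), this gives the conditional probability bound.

(c) When $x_k$ is outside a large ball and $k$ is large, (5) gives

$$\mathbb E_k\Delta_kg\le-\varepsilon^4\gamma_k|\nabla g(x_k)|^2+C\gamma_k^2\le-\varepsilon^4\gamma_k/2.$$

The last-exit argument of (15), applied to $g$, bounds $x_k$. ∎

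### B. Occupation Estimates

Put $w=y/\gamma^{2/3}$ and $w_k=y_k/\gamma_k^{2/3}$. Thus $W(y)=\gamma|w|^{3/2}$ when $|y|\le1$.

**Lemma B.1.** *Let $U$ be even and $C^3$, with $(1+|w|^{1/2})U'$, $(1+|w|)U''$ and $U'''$ bounded. For $\Psi_\gamma=\gamma^{1/3}U(w)$,*

$$\frac{\mathbb E_k\Delta_k\Psi}{\gamma_k}=\frac\nu2U''(w_k)-\frac32\Theta_k|w_k|^{1/2}U'(|w_k|)+O_U\big(\gamma_k^{1/6}+\mathbf 1[|y_k|>1]\big).$$

*Proof.* With $\gamma=\gamma_k$ held fixed, $w$ changes by $\gamma^{1/3}(\xi_k^y-P_k)$. The noise is centered and independent of $P_k$. Taylor's formula shows that the left side equals

$$-\gamma^{-1/3}U'(w_k)\,\mathbb E_kP_k+\tfrac12U''(w_k)\big(\nu+\mathbb E_kP_k^2\big)+O_U(\gamma^{1/3}).$$

If $|y_k|\le1$, insert (12) and $W'(y_k)=\frac32\gamma^{1/3}|w_k|^{1/2}\operatorname{sgn}w_k$. If $|y_k|>1$, every term is $O_U(1)$. ∎

**Lemma B.2.** *For all $m\le n$,*

$$\sum_{k=m}^{n-1}\gamma_k\mathbf 1\big[|w_k|\notin[\varepsilon^3,\varepsilon^{-1}]\big]\le C\varepsilon^3t_{m,n}+O_\varepsilon(\mathcal E_{m,n}),$$

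$$\sum_{k=m}^{n-1}\gamma_k(1+|w_k|^5)\,\mathbf 1\big[|w_k|\le2/\varepsilon\big]\le Ct_{m,n}+O_\varepsilon(\mathcal E_{m,n}).$$

*Proof.* Write $\mathcal T(\cdot)$ for the total step size, between $m$ and $n$, of the indices satisfying a condition.

We use functions $U$ that equal $c_1|w|^{1/2}+c_2$ for large $|w|$. For these, $U-2wU'$ is bounded, so $|\partial_\gamma\Psi_\gamma|\le C_U\gamma^{-2/3}$. Also $|\Psi_\gamma|\le C_U(\gamma^{1/3}+|y|^{1/2})$. Lemma B.1, (11) and (14) therefore give

$$\nu\sum\gamma_kU''(w_k)=3\sum\gamma_k\Theta_k|w_k|^{1/2}U'(|w_k|)+O_U(\mathcal E_{m,n}).\tag{17}$$

*Large $w$.* Fix a smooth $u_1\ge0$ that vanishes on $[0,1]$ and equals $s^{-1/2}$ for $s\ge2$. Take $U'(w)=L^{-1/2}u_1(w/L)$ on $w\ge0$. Then (17) gives

$$\mathcal T(|w|\ge2L)\le CL^{-3/2}\,\mathcal T(|w|\ge L)+O_L(\mathcal E_{m,n}).$$

Iterating over $L=1,2,\dots,2^{l-1}$ produces the factor $C^l2^{-3l(l-1)/4}$. In particular,

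$$\mathcal T(|w|\ge2^l)\le C2^{-6l}t_{m,n}+O_l(\mathcal E_{m,n}).\tag{18}$$

Summing over the finitely many $l$ with $2^l\le2/\varepsilon$ proves the second claim.

*Small $w$.* Fix a smooth non-decreasing $u_2$ with $u_2(s)=s$ on $[0,1]$ and $u_2=2$ on $[3,\infty)$. Fix a smooth $u_3>0$ that equals $1$ on $[0,1]$ and $s^{-1/2}$ on $[2,\infty)$. Take $U'(w)=u_2(w/\varepsilon^3)u_3(w)$ on $w\ge0$. Then

$$U''\ge\varepsilon^{-3}\mathbf 1[|w|\le\varepsilon^3]-C,\qquad|w|^{1/2}|U'|\le C.$$

So (17) gives $\mathcal T(|w|\le\varepsilon^3)\le C\varepsilon^3t_{m,n}+O_\varepsilon(\mathcal E_{m,n})$. Together with (18), this proves the first claim. ∎

## Appendix C. Proof of the Tracking Estimate

It remains to prove (6). Fix a coordinate $i$, and omit its subscript from $A,b,\lambda,j,\mu$. Write $q=q_j$.

### A. Choice of the Shell Ratio

In units of the step size, shell $\ell$ carries the frequency $\omega_\ell=\gamma\theta^\ell/\lambda$. On this shell, $\lambda|w|^{3/2}\omega_\ell\in[1,\theta]$. Define

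$$F_\gamma(w)=\sum_{\ell\in\mathbb Z}\chi_\ell(\gamma|w|^{3/2})^j\,q(\omega_\ell).$$

This function is periodic in $\log\gamma$. By Lemma A.1, $|F_\gamma|\le C(1+|w|^3)$, uniformly in $\gamma$ and in $\theta\le2$.

As $\theta\to1$, the shells become uniformly thin on compact subsets of $w\ne0$, and the average of $\chi_\ell^j$ over each shell tends to $\int_0^1\chi^j$. Riemann sums and the bound on $F_\gamma$ give

$$\int F_\gamma\,\pi\longrightarrow\mu\qquad\text{uniformly in }\gamma.$$

Fix $\theta$ so that, for every coordinate and every $\gamma$,

$$\Big|\int F_\gamma\,\pi-\mu\Big|\,\|A\|_\infty^j\le\eta/2.\tag{19}$$

### B. Averaging over the Ripple

Let $\psi(w)\in[0,1]$ be smooth and even. Take it equal to $1$ for $|w|\in[\varepsilon^3,1/\varepsilon]$, and supported where $|w|\in[\varepsilon^3/2,2/\varepsilon]$. For small $\gamma$, this support lies in $|y|<1$ and meets only shells with $\ell\ge0$.

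Put $a_\ell=\varepsilon A(x)\chi_\ell(W(y))$ and

$$\Psi^{(1)}_\gamma(z)=\gamma\,\psi(w)\sum_\ell h_{a_\ell,\omega_\ell}(x_i/\gamma).$$

Only $O_\varepsilon(1)$ shells meet the support of $\psi$, and their frequencies lie in a compact subset of $(0,\infty)$ depending on $\varepsilon$. The phases $\omega_\ell x_i/\gamma=\theta^\ell x_i/\lambda$ do not depend on $\gamma$. Consequently,

$$|\Psi^{(1)}_\gamma|\le C_\varepsilon\gamma,\qquad|\partial_\gamma\Psi^{(1)}_\gamma|\le C_\varepsilon.$$

The factors $\psi(w)a_\ell^l$ are $C_\varepsilon$-Lipschitz in $(x,w)$. In one step, $(x,w)$ moves by $O(\gamma^{1/3}(1+|\xi_k|))$. Freezing these factors at $z_k$, while letting the phases move, therefore changes $\mathbb E_k\Delta_k\Psi^{(1)}$ by $O_\varepsilon(\gamma_k^{4/3})$.

Suppose $\psi(w_k)\ne0$. Let $\ell$ index a closed shell containing $W(y_k)$, and put $s=x_{k,i}/\gamma_k$. By (5),

$$x_{k+1,i}/\gamma_k=s+a_\ell\,b_{\omega_\ell}(s+\kappa\zeta_{k,i})+e+\xi_{k,i},$$

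where $e$ is independent of $\xi_k$ given $\mathcal F_k$, and

$$\mathbb E_k|e|\le C\varepsilon^4+C_\varepsilon\alpha_k.$$

The error $e$ collects four terms:

- the slope $\varepsilon^4\partial_ig$;
- the last term of (5), whose mean size is $O_\varepsilon(\gamma_k)$;
- the effect of jitter on $A$ and on the $\chi_\ell$, whose mean size is $O_\varepsilon(\gamma_k^{1/3})$;
- the replacement of $\sigma_k/\gamma_k$ by $\kappa$.

Apply Lemma A.1, using $\omega_\ell^{-3}\le C|w_k|^{9/2}$ and the fact that $q_2=0$ when $j=3$. For the remaining weight $1-\psi$, use $|\partial_if|\le C\varepsilon$. Writing $R_k=(1+|w_k|^5)\mathbf 1[|w_k|\le2/\varepsilon]$, we obtain

$$\frac{\mathbb E_k\Delta_k(x_i+\Psi^{(1)})}{\gamma_k}=\varepsilon^jA(x_k)^j(\psi F_{\gamma_k})(w_k)+O\big(\varepsilon^{j+1}R_k+\varepsilon(1-\psi(w_k))\big)+O_\varepsilon(\alpha_k).\tag{20}$$

### C. Averaging across the Valley

Let

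$$\bar F_\gamma=\frac{\int\psi F_\gamma\pi}{\int\psi\pi}=\int F_\gamma\pi+O(\varepsilon^3).$$

Define an even function $U_\gamma$ by $U_\gamma(0)=0$ and

$$U_\gamma'(w)=\frac2{\nu\pi(w)}\int_w^\infty\psi\,(F_\gamma-\bar F_\gamma)\,\pi\qquad(w\ge0).$$

By the choice of $\bar F_\gamma$, this derivative vanishes outside $[\varepsilon^3/2,2/\varepsilon]$. The function $U_\gamma$ is $C^3$ and solves

$$\frac\nu2U_\gamma''(w)-\frac32|w|^{1/2}U_\gamma'(|w|)=-\psi\,(F_\gamma-\bar F_\gamma).$$

For $w,s\ge0$ we have $\pi(w+s)/\pi(w)\le\pi(s)/\pi(0)$. Hence $|U_\gamma'|\le C(1+|w|^3)$, with $C$ independent of $\varepsilon$. By periodicity in $\log\gamma$, the function $U_\gamma$, its first three derivatives in $w$, and $\gamma\partial_\gamma U_\gamma$ are all $O_\varepsilon(1)$.

Put

$$\Psi^{(2)}_\gamma(z)=\varepsilon^j\gamma^{1/3}A(x)^jU_\gamma(w).$$

Freezing $A(x)$ during a step costs $O_\varepsilon(\gamma_k^{4/3})$. Apply Lemma B.1. Replacing $\Theta_k$ by $1$ in that lemma costs $O(\varepsilon R_k)$, by the bound on $U_\gamma'$. Adding the result to (20) gives

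$$\begin{aligned}\frac{\mathbb E_k\Delta_k(x_i+\Psi^{(1)}+\Psi^{(2)})}{\gamma_k}={}&\varepsilon^jA(x_k)^j\bar F_{\gamma_k}+O\big(\varepsilon^{j+1}R_k+\varepsilon(1-\psi(w_k))\big)\\&+O_\varepsilon\big(\alpha_k+\mathbf 1[|y_k|>1]\big).\end{aligned}$$

Multiply by $\gamma_k$ and sum, using (11). Both correctors are $O_\varepsilon(\gamma_m^{1/3})$ at the endpoints. By Lemma B.2 and (14), the remaining errors total

$$O(\varepsilon^{j+1}+\varepsilon^4)\,t_{m,n}+O_\varepsilon(\mathcal E_{m,n}).$$

Since $j\le3$, (19) now bounds the left side of (6) by

$$(\eta/2+C\varepsilon)\,\varepsilon^jt_{m,n}+C_\varepsilon\mathcal E_{m,n}.$$

For every $\varepsilon$ small enough that $C\varepsilon\le\eta/2$, choose $\alpha_*$ small enough for the preceding estimates. This proves Proposition III.5, and shows that $\varepsilon$ in it may be taken arbitrarily small. ∎
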